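# Markov Decision Processes with Long-run Average Objectives between Lim Inf and Lim Sup

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov decision process (MDP) with several sup-long-run average objectives, each objective may reach its target along its own sequence of horizons. We ask how far apart these horizons must be. The *waiting ratio* of a value vector is the least $\lambda$ such that, asymptotically, every objective can reach its target in every interval $[T,\lambda T]$. The cases $\lambda=1$ and $\lambda=\infty$ are the usual inf- and sup-long-run average objectives, and both are solvable in polynomial time. We show that for every rational $\lambda$ in between, realizability is undecidable, even with one state and a fixed number of actions and objectives. Nevertheless, (a) the waiting ratio can be computed to any precision; (b) realizability is decidable for two objectives; and (c) for a fixed precision and number of objectives, the Pareto curve can be approximated in polynomial time. With $k$ non-negative reward functions, ratio $\lambda$ always secures the fraction $(1-\lambda^{-1/k})/(1-\lambda^{-1})$ of the sup-long-run average values, and this fraction is best possible.

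## 1 Introduction

Markov decision processes describe systems in which a controller's choices interact with chance [15]. When such a system runs indefinitely, its performance is commonly measured by the expected average reward over the first $T$ steps, for large $T$. These averages need not converge, so one takes their lim inf or their lim sup. With one reward function the optimal value is the same either way.

With several reward functions the choice matters. Chatterjee [6, Example 2] gave an MDP in which two averages always sum to 1, yet both can have lim sup equal to 1. The strategy serves one objective until its average is nearly 1, then serves the other, and so on. Each objective is satisfied again and again, but the ratio between the successive periods at which this happens grows without bound.

This suggests a question: *how long must an objective wait for its turn?* A running average changes appreciably only when time is multiplied by a constant, so the wait should be measured as a ratio. We therefore require each objective to reach its target, asymptotically, somewhere in every interval $[T,\lambda T]$. As $\lambda$ goes from 1 to $\infty$, this requirement passes from the lim inf to the lim sup. We call the least feasible $\lambda$ the waiting ratio of the target vector.

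**Our results.** We determine how large the waiting ratio can be and in what sense it can be computed.

1. For $k$ non-negative reward functions, the fraction $(1-\lambda^{-1/k})/(1-\lambda^{-1})$ of any sup-long-run average value vector is realizable with ratio $\lambda$. This is sharp for all $k$ and $\lambda$ (Theorem 2). In particular, ratio $\varepsilon^{-k}$ suffices for a relative loss of $\varepsilon$.
2. *Self-similar* strategies, which repeat one pattern on a geometrically growing scale, come arbitrarily close to the waiting ratio (Theorem 3). The waiting ratio can be computed to any precision (Theorem 6).
3. For fixed $k$, the Pareto curve for ratio $\lambda$ can be approximated in time polynomial in the size of the MDP. For irreducible MDPs the time is also polynomial in $1/\varepsilon$ (Theorems 4 and 5).
4. Whether the waiting ratio is at most $\lambda$ is decidable for two objectives (Theorem 7). Our main result is that, for every rational $\lambda>1$, it is $\Pi^0_1$-complete in general. This holds for MDPs with one state and a fixed number of actions and objectives (Theorem 8).

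The two extreme cases are well understood. Brázdil et al. [5] solved multiple lim inf objectives in polynomial time. They also corrected the claim of [6] that memoryless strategies suffice for approximation; we use no theorem of [6]. That lim sup objectives can be served one at a time was used for games in [18] and for percentile queries in [16]. Geometric round-robin schedules are classical in search and contract scheduling [10, 2], and the exponential spacing of the oscillations of a divergent average is noted in [12]. Window objectives [7] also impose deadlines, but on averages taken *within* windows of bounded length. To our knowledge, the waiting ratio has not been studied.

The closest undecidability result is Velner's [17], for two-player games with Boolean combinations of lim inf and lim sup conditions. His simulation, like ours, is paced by oscillating quantities, but it relies on the opponent to punish cheating. With one player those conditions are decidable (see [1, 17]). Undecidability for one player is known for temporal formulas over exact prefix sums [4] and for multi-mode systems that must avoid obstacles [14]. Our problem has no opponent and no control states. It is a conjunction of threshold conditions, each unaffected by $o(T)$ changes in the accumulated reward. The main step is to show that a common deadline can by itself enforce synchronization and branching.

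## 2 Markov Decision Processes with Waiting Ratios

**MDPs and strategies.** An MDP $G=(S,A,p)$ has finite sets $S$ of states and $A$ of actions, and a distribution $p(u,a)$ over successors for each pair $(u,a)$. An initial state is fixed throughout. A strategy chooses a distribution over actions as a function of the history. Our values depend only on the distribution of the state-action pair at each step. Hence we may let strategies use private randomness and past actions: a strategy depending only on the time and the current state produces the same distributions [15, Section 5.5]. In algorithmic statements all data are rational.

**Rewards and objectives.** Let $r=(r_1,\dots,r_k):S\times A\to\mathbb R^k$. Let $R^\sigma(T)$ be the expected sum of the first $T$ reward vectors under $\sigma$, interpolated linearly for real $T\ge0$. For $1\le\lambda<\infty$ put
$$Val^\sigma_\lambda(r_j)=\liminf_{T\to\infty}\ \max_{T\le t\le\lambda T}\frac{R^\sigma_j(t)}{t}.$$
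For $\lambda=\infty$, replace the maximum by the supremum over $t\ge T$. Then $Val_1$ and $Val_\infty$ are the inf- and sup-long-run average values of [6].

Vectors are compared coordinatewise, and a scalar added to a vector is added to each coordinate. A vector $w$ is *$\lambda$-realizable* if $Val^\sigma_\lambda(r)\ge w$ for some $\sigma$. Its *waiting ratio* $\mathrm{Wait}(w)$ is the infimum of the finite $\lambda$ for which this holds, with $\inf\emptyset=\infty$.

**End components.** An end component is a non-empty set of state-action pairs that is strongly connected and has no successor outside its own states. The maximal end components $C_1,C_2,\dots$ have disjoint state sets. A *frequency vector* of $C_i$ is a probability distribution $x$ on $C_i$ satisfying the flow equations
$$\sum_a x_{ua}=\sum_{u',a}p(u',a)(u)\,x_{u'a}\qquad\text{for all }u.$$
Let $P_i$ be the polytope of the corresponding vectors $\sum x_{ua}r(u,a)$. We use the following standard facts.

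**Theorem 1 ([8, 9, 5, 15]).**

1. *Under every strategy $\sigma$, almost surely the state-action pairs eventually stay in one $C_i$. Write $q_i^\sigma$ for the probability that they stay in $C_i$.*
2. *The set $Q$ of all vectors $q^\sigma$ is a polytope, and is the projection of a linear system computable in polynomial time. For each $q\in Q$ there are a strategy and an almost surely finite randomized stopping time at which the state is in $C_i$ with probability $q_i$.*
3. *There is a constant $K$ with the following property. For every $v\in P_i$ and every starting state in $C_i$, some strategy stays in $C_i$ and has expected $n$-step total reward within $K$ of $nv$, for all $n$.*

For part 3, recall that each extreme frequency vector is the stationary distribution of a recurrent class of a pure memoryless strategy. One draws an extreme vector with suitable probabilities, moves to its class, and follows that strategy.

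Put $P(q)=\sum_iq_iP_i$. The condition "$q\in Q$ and $v\in P(q)$" is expressible by a linear system of polynomial size, using frequency vectors scaled to total mass $q_i$.

**Curves.** For a polytope $P$, a *$P$-curve* is a map $z$ on $[0,\infty)$ with $z(0)=0$ and $z(t')-z(t)\in(t'-t)P$ whenever $t<t'$. Its *average* is $\bar z(t)=z(t)/t$. We have $t\bar z'=z'-\bar z$ almost everywhere. Thus, if $P\subseteq[0,1]^k$,
$$|\bar z_j(t')-\bar z_j(t)|\le\ln(t'/t)\qquad(0<t<t').\tag{1}$$

Given $w$, a time $t>0$ is a *$j$-visit* if $\bar z_j(t)\ge w_j$. A *$j$-gap* is a maximal open interval without $j$-visits. For finite $\lambda$, a *window* is an interval $[T,\lambda T]$ with $T>0$. The curve is *$(w,\lambda)$-good* if every window contains a $j$-visit for every $j$. Equivalently, every gap $(t,t')$ satisfies $t'\le\lambda t$.

The *rescalings* of $z$ are the curves $t\mapsto z(ct)/c$, for $c>0$. The set of $(w,\lambda)$-good $P$-curves is closed under rescaling. By the Arzelà–Ascoli theorem it is compact for locally uniform convergence, which is the only convergence of curves we use.

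**Lemma 1.**

1. *For every $\sigma$ and every sequence $T_n\to\infty$, a subsequence of the maps $t\mapsto R^\sigma(T_nt)/T_n$ converges to a $P(q^\sigma)$-curve.*
2. *For every $q\in Q$ and every $P(q)$-curve $z$, some strategy $\sigma$ follows $z$, in the sense that $R^\sigma(T)=z(T)+o(T)$.*
3. *For finite $\lambda$, a vector $w$ is $\lambda$-realizable iff there is a $(w,\lambda)$-good $P(q)$-curve for some $q\in Q$.*

*Proof.* 1. The maps have a common Lipschitz constant, so a subsequence converges to some $z$. Fix $0<t<t'$ and consider the expected frequencies of the state-action pairs between steps $T_nt$ and $T_nt'$. They satisfy the flow equations up to $O(1/T_n)$. By Theorem 1, their mass on $C_i$ tends to $q_i^\sigma$. Hence every limit point is a combination of frequency vectors of the $C_i$ with weights $q_i^\sigma$. This gives $z(t')-z(t)\in(t'-t)P(q^\sigma)$. The case $t=0$ follows by continuity.

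2. Write $z((n+1)^2)-z(n^2)=(2n+1)\sum_iq_iv_{n,i}$ with $v_{n,i}\in P_i$. Play the strategy of Theorem 1(2) until its stopping time $\tau$, and then remain in the component $C_i$ reached. In each block of steps $[n^2,(n+1)^2)$ with $n^2\ge\tau$, use Theorem 1(3) for $v_{n,i}$. The expected reward of block $n$ differs from the increment of $z$ by $O(1+n\Pr(\tau>n^2))=o(n)$. Summing over blocks gives the claim.

3. If $Val^\sigma_\lambda(r)\ge w$, then the limit in part 1 is good, by uniform convergence on each window. Conversely, a strategy that follows a good curve has value at least $w$. ∎

**Corollary 1.** *The set of pairs $(w,\lambda)\in\mathbb R^k\times[1,\infty)$ such that $w$ is $\lambda$-realizable is closed. In particular, for finite $\lambda$, the vector $w$ is $\lambda$-realizable iff $\mathrm{Wait}(w)\le\lambda$.*

*Proof.* Take convergent subsequences of the vectors $q$ and of the curves given by Lemma 1(3). ∎

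The lemma also recovers the two extreme cases. A vector $w$ is 1-realizable iff some $P(q)$ contains a point $v\ge w$. It is $\infty$-realizable iff
$$\text{some }P(q)\text{ contains points }v^1,\dots,v^k\text{ with }v^j_j\ge w_j\text{ for all }j.\tag{2}$$
Necessity of (2) follows from part 1. For sufficiency, use velocity $v^j$ on $[n!,(n+1)!]$ when $n\equiv j \pmod k$. Both conditions are linear programs of polynomial size.

## 3 Self-similar Strategies Suffice for $\varepsilon$-Pareto Optimality

A curve is *self-similar with $N$ pieces* if, for some $\Lambda>1$, it satisfies $z(\Lambda t)=\Lambda z(t)$ for all $t$ and consists of at most $N$ linear pieces on some interval $[T,\Lambda T]$. A strategy is self-similar if it follows such a curve. Since $\bar z(\Lambda t)=\bar z(t)$, such a strategy has $Val_\lambda\ge w$ iff its curve is $(w,\lambda)$-good.

We begin with an example that can be solved completely. Let $G_k$ have one state and actions $1,\dots,k$, where action $j$ earns the $j$-th unit vector. This is a one-state, $k$-objective version of Example 2 of [6].

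**Proposition 1.** *Let $1<\lambda<\infty$. A vector $w\in[0,1]^k$ is $\lambda$-realizable in $G_k$ iff*
$$\prod_{j=1}^k\bigl(1-(1-1/\lambda)w_j\bigr)\ge1/\lambda .$$

*Proof.* Suppose the inequality holds. Choose numbers $b_j\ge(1-(1-1/\lambda)w_j)^{-1}$ with product $\lambda$. Play the actions cyclically, keeping action $j$ while time is multiplied by $b_j$. At the end $t$ of each such phase,
$$z_j(t)=t\,(1-1/b_j)(1+\lambda^{-1}+\lambda^{-2}+\cdots)\ge w_jt.$$
These times recur with ratio $\lambda$, so the curve is good.

Conversely, let $z$ be good. For $\mu>1$ put
$$f_j(\mu)=-\frac{\ln(1-w_j+w_j/\mu)}{\ln\mu}.$$
The function $u\mapsto-\ln(1-w_j+w_je^{-u})$ is concave, vanishes at 0, and has derivative $w_j$ there. So $f_j$ is non-increasing and at most $w_j$.

Consider a $j$-gap $(T,\mu T)$, where $\mu\le\lambda$. At both ends $\bar z_j=w_j$. Hence
$$\int_T^{\mu T}\bar z_j\,\frac{dt}t=\int_T^{\mu T}z_j'\,\frac{dt}t\ \ge\ \ln\frac{\mu}{\mu-w_j(\mu-1)}=f_j(\mu)\ln\mu\ \ge\ f_j(\lambda)\ln\mu .$$
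For the first inequality, note that $0\le z'_j\le1$ and that $z_j'$ has integral $w_j(\mu-1)T$ over the gap. The weighted integral is smallest when this mass is placed as late as possible.

Outside the gaps, $\bar z_j\ge w_j\ge f_j(\lambda)$. Therefore $\int_1^T\bar z_j\,dt/t\ge f_j(\lambda)\ln T-O(1)$. Since $\sum_j\bar z_j=1$, we obtain $\sum_jf_j(\lambda)\le1$, which is the stated inequality. ∎

For $k=2$ the Pareto curve is thus an arc of a hyperbola. It moves from the segment $w_1+w_2=1$ toward the corner $(1,1)$ as $\lambda$ grows. The next theorem shows that $G_k$ is the worst case.

**Theorem 2.** *Let $1<\lambda<\infty$ and $\gamma=(1-\lambda^{-1/k})/(1-\lambda^{-1})$. In every MDP with $k$ non-negative reward functions, if $w$ is $\infty$-realizable, then $\gamma w$ is $\lambda$-realizable. The statement fails for every larger constant $\gamma$.*

*Proof.* Take $v^1,\dots,v^k$ as in (2). Use these velocities cyclically, each while time is multiplied by $\lambda^{1/k}$. At the end of a phase of $v^j$, this velocity has been used for a fraction $\gamma$ of the time. Since rewards are non-negative, $\bar z_j\ge\gamma w_j$ at that moment.

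In $G_k$ the vector $(1,\dots,1)$ is $\infty$-realizable. By Proposition 1, its largest $\lambda$-realizable multiple is $(\gamma,\dots,\gamma)$. ∎

To treat arbitrary targets, we close an almost periodic stretch of a good curve into a periodic one, as in the closing lemmas of dynamics. This requires room to steer.

**Lemma 2.** *If there is a $(w,\lambda)$-good $P$-curve, then there are a face $F$ of $P$, a $(w,\lambda)$-good $F$-curve $z$, and $\kappa>0$ such that $F$ contains every point of its affine hull within distance $\kappa$ of any $\bar z(t)$.*

*Proof.* Choose a face $F$ of least dimension that has a good $F$-curve $z$. If no $\kappa$ works, then $\bar z(T_n)$ converges to a point of a proper face $F'$ of $F$, for some times $T_n$. A limit of the rescalings by $T_n$ is a good $F$-curve $y$ with $y(1)\in F'$.

For $0\le t<t'\le1$, the point $y(1)$ is a convex combination of points of $F$ that gives positive weight to $(y(t')-y(t))/(t'-t)$. So this mean velocity lies in $F'$. A limit of the rescalings $y(ct)/c$ with $c\to0$ is then a good $F'$-curve, a contradiction. ∎

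**Theorem 3.** *Let $w$ be $\lambda$-realizable, with $\lambda<\infty$.*

1. *For every $\lambda'>\lambda$, some self-similar strategy has $Val_{\lambda'}(r)\ge w$.*
2. *For every $\varepsilon>0$, some self-similar strategy has $Val_\lambda(r)\ge w-\varepsilon$.*
3. *For some finite $\lambda''$, a self-similar strategy with $k$ pieces has $Val_{\lambda''}(r)\ge w$.*

*Proof.* If $\lambda=1$, a linear curve works. Let $\lambda>1$, and take $F,z,\kappa$ from Lemmas 1 and 2.

1. Fix $\theta>1$ with $\theta^2\lambda\le\lambda'$. Let $n_j(T)\,T$ be the first $j$-visit at or after $T$, so that $1\le n_j(T)\le\lambda$. By the pigeonhole principle there are times $T$ and $T'>\lambda T$ with
$$\|\bar z(T)-\bar z(T')\|\le\kappa(\theta-1),\qquad n_j(T)\le\theta\,n_j(T')\quad\text{for all }j.$$

Divide $[T,T']$ into finitely many closed intervals of ratio at most $\lambda$. In each, mark the first and last $j$-visit for every $j$ that has one. Consecutive marked $j$-visits have ratio at most $\lambda$.

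On $[T,T']$, let $y$ interpolate $z$ linearly between $T$, $T'$ and the marked times. Continue $y$ linearly to the point $y(\theta T')=\theta T'\bar z(T)$. The velocity of this last piece is
$$\bar z(T)+\frac{\bar z(T)-\bar z(T')}{\theta-1}\in F.$$
Since $\bar y(\theta T')=\bar y(T)$, the map $y$ extends to a self-similar $F$-curve with $\Lambda=\theta T'/T$.

It remains to check the junction between periods. If $t$ is the last marked $j$-visit, then $n_j(T')T'\le\lambda t$. The first marked $j$-visit of the next period occurs at time $\theta T'n_j(T)\le\theta^2\lambda t$. So $y$ is $(w,\lambda')$-good.

2. Normalize the rewards to $[0,1]$. By (1), a $(w,\lambda')$-good curve is $(w-\ln(\lambda'/\lambda),\lambda)$-good. Apply part 1 with $\lambda'$ close to $\lambda$.

3. Let $a^j$ be the value of $\bar z$ at some $j$-visit, with indices taken modulo $k$. Interpolate linearly between the points $y(\theta^i)=\theta^ia^i$, for $i\in\mathbb Z$. The velocities $a^{i+1}+(a^{i+1}-a^i)/(\theta-1)$ lie in $F$ when $\theta$ is large. The curve is $(w,\theta^k)$-good. ∎

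## 4 Approximating the Pareto Curve

**Pareto curve.** In this section $\lambda$ is finite and rational, and rewards are normalized to $[0,1]$. The Pareto curve for ratio $\lambda$ consists of the maximal $\lambda$-realizable vectors. An *$\varepsilon$-approximate Pareto curve* is a finite set $W$ of $\lambda$-realizable vectors such that every $\lambda$-realizable $w$ satisfies $w\le w'+\varepsilon$ for some $w'\in W$.

**Discretization.** For $0<\varepsilon<1$, put
$$n=\lceil7/\varepsilon\rceil,\qquad\delta=1/n,\qquad\rho=1/(1-\delta),\qquad m=\lfloor\log_\rho\lambda\rfloor .$$
Then $\ln\rho\le2\delta$ and $m\le n\ln\lambda$. Let $\Gamma$ and $\Gamma'$ be the grids in $[0,1]^k$ of mesh $\delta$ and $\delta^2$. Let $U(P)$ be the set of points of $\Gamma$ that are dominated by a point of $P$.

For $U\subseteq\Gamma$, a *$U$-walk* is a sequence $b_0,b_1,\dots$ in $\Gamma'$ such that $b_{i+1}\le(1-\delta)b_i+\delta u_i$ for some $u_i\in U$. It *meets* a vector $g$ if, for each $j$, any $m+1$ consecutive terms include one whose $j$-th coordinate is at least $g_j$.

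Record the current term and, for each $j$, the number of steps since its last success. This gives a graph with $((n^2+1)(m+1))^k$ vertices. A $U$-walk meeting $g$ exists iff this graph has a cycle, and a cycle gives a periodic such walk.

**Lemma 3.** *Let $P\subseteq[0,1]^k$ be a polytope.*

1. *If there is a $(w,\lambda)$-good $P$-curve, then some $U(P)$-walk meets $w-4\delta$.*
2. *If $U\subseteq U(P)$ and a periodic $U$-walk meets $g$, then there is a self-similar $(g-2\delta,\lambda)$-good $P$-curve.*

*Proof.* For any $P$-curve, the averages $a_i=\bar z(\rho^i)$ satisfy $a_{i+1}=(1-\delta)a_i+\delta v_i$, where $v_i\in P$ is the mean velocity on $[\rho^i,\rho^{i+1}]$.

1. Round $v_i$ down to $u_i\in\Gamma$. Round $a_0$ down to $b_0\in\Gamma'$, and round $(1-\delta)b_i+\delta u_i$ down to $b_{i+1}\in\Gamma'$. Then $a_i-b_i\le2\delta$ by induction, since $(1-\delta)2\delta+\delta^2+\delta^2=2\delta$. The window starting at $\rho^i$ has a $j$-visit in $[\rho^l,\rho^{l+1})$ for some $i\le l\le i+m$. By (1), the $j$-th coordinate of $b_l$ is at least $w_j-4\delta$.

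2. Extend the walk periodically to $i\in\mathbb Z$, and choose periodic $u_i\in U$ and $v_i\in P$ with $v_i\ge u_i$. Let $z$ have velocity $v_i$ on $[\rho^i,\rho^{i+1}]$. Then $a_{i+1}-b_{i+1}\ge(1-\delta)(a_i-b_i)$. Both sequences are periodic, so $a_i\ge b_i$. Hence $z$ is $(g,\rho^{m+1})$-good. As $\rho^{m+1}\le\rho\lambda$, the claim follows from (1). ∎

### 4.1 Irreducible MDPs

An MDP is *irreducible* if every pure memoryless strategy induces an irreducible Markov chain. It then has one maximal end component, so $P=P(q)$ is a single polytope.

**Theorem 4.** *For irreducible MDPs and fixed $k$, an $\varepsilon$-approximate Pareto curve for ratio $\lambda$ can be constructed in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Compute $U(P)$ with one linear program for each point of $\Gamma$. Output $g-2\delta$ for every $g\in\Gamma$ that is met by a $U(P)$-walk. These vectors are realizable by Lemma 3(2).

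If $w$ is realizable, round $\max(w-4\delta,0)$ down to $g\in\Gamma$. By Lemma 3(1), the vector $g-2\delta$ is output, and it is at least $w-7\delta$. ∎

### 4.2 General MDPs

In general, all velocities of a curve must lie in $P(q)$ for one common $q$. We enumerate the sets of rounded velocities and solve for $q$.

**Theorem 5.** *For all MDPs and fixed $k$, an $\varepsilon$-approximate Pareto curve for ratio $\lambda$ can be constructed in time $2^{(\lceil7/\varepsilon\rceil+1)^k}$ times a polynomial in the input size and $1/\varepsilon$.*

*Proof.* For each $U\subseteq\Gamma$, one linear program decides whether there are $q\in Q$ and points $v^u\in P(q)$ with $v^u\ge u$ for all $u\in U$. For each feasible $U$, run the procedure of Theorem 4 with $U$ in place of $U(P)$. Every set $U(P(q))$ is among those tried, so Lemmas 1 and 3 give correctness. ∎

**Theorem 6.** *Given an MDP with any number of reward functions and a vector $w$, one can decide whether $\mathrm{Wait}(w)$ is finite and, if so, compute it to any precision. The set of rational $\lambda$ for which $w$ is not $\lambda$-realizable is recursively enumerable, uniformly in the input.*

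*Proof.* By Corollary 1, $w$ is not $\lambda$-realizable iff, for some $\varepsilon=1/i$, no vector $w'$ output by Theorem 5 satisfies $w\le w'+\varepsilon$. This proves the last assertion.

For given $N$, the existence of $q\in Q$ and a $(w,\lambda)$-good self-similar $P(q)$-curve with $N$ pieces is a first-order statement over the reals. Indeed, after rescaling, the curve is specified by its breakpoints in $[1,\Lambda]$, and it suffices to check windows starting in $[1,\Lambda]$ and visits in $[1,\Lambda^2]$. By Tarski's theorem the statement is decidable, also when $\lambda$ is quantified. Theorem 3(3) therefore decides finiteness.

Trying all $N$ certifies every rational $\lambda>\mathrm{Wait}(w)$ as an upper bound, by Theorem 3(1). The first paragraph certifies every rational $\lambda\in[1,\mathrm{Wait}(w))$ as a lower bound, and 1 is always a lower bound. Run both searches until the bounds are close enough. ∎

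## 5 Realizability

We now turn to the exact question of whether $\mathrm{Wait}(w)\le\lambda$.

### 5.1 Two objectives

**Theorem 7.** *For $k=2$ and finite $\lambda$, every $\lambda$-realizable vector is realized by a self-similar strategy with four pieces. Hence $\lambda$-realizability is decidable for two objectives.*

*Proof.* Let $z$ be a $(w,\lambda)$-good $P$-curve, where $P=P(q)$. If a point of $P$ dominates $w$, a linear curve works. Assume there is no such point, so that no time is both a 1-visit and a 2-visit.

Start from a 1-visit $a_0$. Let $c_n$ be the first 2-visit after $a_n$, and $a_{n+1}$ the first 1-visit after $c_n$. Let $b_n$ be the last 1-visit before $c_n$, and $d_n$ the last 2-visit before $a_{n+1}$. Then $a_n\le b_n\le c_n\le d_n\le a_{n+1}$. Since $(b_n,a_{n+1})$ and $(d_n,c_{n+1})$ are gaps,
$$a_{n+1}\le\lambda b_n,\qquad c_{n+1}\le\lambda d_n.\tag{3}$$

Let $\mathcal K$ be the set of all sequences of points $(t,y)\in\mathbb R\times\mathbb R^2$, with times named $a_0,b_0,c_0,d_0,a_1,\dots$, such that:

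- the first point and all consecutive differences lie in the cone $\{(t,y):t\ge0,\ y\in tP\}$;
- $y_1\ge w_1t$ at the $a$- and $b$-points, and $y_2\ge w_2t$ at the $c$- and $d$-points;
- (3) holds and $d_0=1$.

A rescaling of $z$ shows that $\mathcal K$ is non-empty. It is convex. It is compact in the product topology, because $d_{n+1}\le a_{n+2}\le\lambda c_{n+1}\le\lambda^2d_n$.

We apply the fixed-point argument familiar from balanced growth models. Deleting the first four points and dividing by $d_1\ge1$ maps $\mathcal K$ continuously into itself. By the Schauder–Tychonoff theorem there is a fixed point. In it, each group of four points is $\Lambda=d_1$ times the preceding group.

If $\Lambda=1$, all points coincide and give a point of $P$ dominating $w$, which we excluded. So $\Lambda>1$. Extend the sequence to all $n\in\mathbb Z$ and interpolate linearly. This gives a self-similar $P$-curve with four pieces. By linearity, $[a_n,b_n]$ consists of 1-visits and $[c_n,d_n]$ of 2-visits. By (3) the curve is good. Decidability follows as in Theorem 6. ∎

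### 5.2 Many objectives

**Theorem 8.** *There is a constant $k_0$ such that, for every rational $\lambda>1$, the following problem is $\Pi^0_1$-complete: given an MDP with one state, at most $k_0$ actions and at most $k_0$ reward functions, is the zero vector $\lambda$-realizable?*

Membership in $\Pi^0_1$ is part of Theorem 6. For hardness we use Hooper's theorem [11] (see also [13]): *it is $\Pi^0_1$-complete to decide whether a Turing machine is immortal, that is, whether it runs forever from some state and some bi-infinite tape content.* This is the appropriate starting point because long-run objectives cannot enforce an initial configuration.

We first reduce immortality to a linear problem of fixed size (Lemmas 4 and 5). We then build a clock from objectives (Lemma 6) and use it to test linear conditions (Lemma 7).

**Piecewise linear relations.** A *trajectory* of a relation $\mathcal R$ is a sequence $(x_n)_{n\in\mathbb Z}$ with $(x_n,x_{n+1})\in\mathcal R$ for all $n$. The encoding of tapes by reals in the next proof is standard [3]. We also store the transition table in one coefficient, which keeps the number of inequalities fixed.

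**Lemma 4.** *From a Turing machine one can compute a union $\mathcal R$ of 258 rational polytopes in $\mathbb R^{12}\times\mathbb R^{12}$, each given by at most 100 inequalities, such that $\mathcal R$ has a trajectory iff the machine is immortal.*

*Proof.* Choose $B\ge2$ so that the states can be named by integers, and the tape symbols by even integers, in $[0,B-1]$. Encode a word $a_1a_2\cdots$ by $\sum a_iB^{-i}$. A configuration becomes a triple $(u,\xi,\eta)$. Here $u$ is the state, $\xi$ encodes the tape to the left of the head, read leftward, and $\eta$ encodes the rest.

An *instruction* is a tuple $\iota=(u,a,b,u',b',D)\in\{0,\dots,B-1\}^6$ describing a move of the machine. In state $u$, scanning $b$ with $a$ on its left, the machine enters $u'$, writes $b'$, and moves right ($D=0$) or left ($D=1$). We say that $(u,\xi,\eta)$ *steps to* $(u',\xi',\eta')$ *by* $\iota$ if the two states are those of $\iota$ and one of the following holds:
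$$D=0,\qquad B\eta=b+\eta',\qquad B\xi'=b'+\xi;$$
$$D=1,\qquad B\xi=a+\xi',\qquad 0\le B\eta-b\le1,\qquad B^2\eta'=Ba+b'+(B\eta-b).$$
Each case is linear in all variables, including the entries of $\iota$.

These conditions are sound for arbitrary reals in $[0,1]$. To see this, define a word $\mathrm{dec}(x)$ as follows. If $Bx-a\in[0,1]$ for a symbol $a$, which is then unique, let $\mathrm{dec}(x)$ be $a$ followed by $\mathrm{dec}(Bx-a)$. Otherwise let it be a fixed word. Then $\mathrm{dec}((a+x)/B)=a\,\mathrm{dec}(x)$ for every symbol $a$ and every $x\in[0,1]$. So a step by an instruction decodes to a move of the machine.

List the instructions as $\iota^0,\dots,\iota^{\nu-1}$, where we may assume $\nu\ge1$. Put
$$C=B^6,\qquad\mathrm{code}(\iota)=\sum_{l=0}^5\iota_lB^l,\qquad N=C^\nu+\sum_{i<\nu}\mathrm{code}(\iota^i)\,C^i.$$
The twelve variables are confined to the box
$$u,\iota_0,\dots,\iota_5\in[0,B-1],\qquad \xi,\eta\in[0,1],\qquad H,c\in[0,N],\qquad y\in[NC^{1-\nu},N].$$
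The relation has two kinds of moves.

- *Guessing* ($2^8$ polytopes). The triple $(u,\xi,\eta)$ is unchanged and $c$ increases by 1. Each of $\iota_0,\dots,\iota_5,H$ is unchanged or increases by 1. The variable $y$ is unchanged or divided by $C$.
- *Executing* (two polytopes). We require $0\le y-CH-\mathrm{code}(\iota)\le1-C^{-\nu}$. The triple steps by $\iota$. The variables $\iota,H,c$ are reset to 0, and $y$ to $N$.

In a trajectory, the bound on $c$ forces an executing move among any $N+1$ consecutive moves. So at each executing move, $\iota$ and $H$ are integral and $y=NC^{-i}$ for some $0\le i<\nu$. The required inequality gives $\mathrm{code}(\iota)=\lfloor y\rfloor\bmod C$, that is, $\iota=\iota^i$. Hence the trajectory decodes to an infinite run.

Conversely, each instruction, with the matching $y$ and $H$, can be guessed in at most $N$ moves. An infinite run therefore gives a forward infinite sequence of moves. Since $\mathcal R$ is compact, a limit of shifts of this sequence is a trajectory. ∎

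**Exclusion systems.** Deadlines will supply only a special kind of disjunction, which we now isolate. An *exclusion system* consists of:

- finitely many non-strict rational linear inequalities in $(x,x')\in\mathbb R^d\times\mathbb R^d$, including bounds that confine $x$ to a box;
- a list of ordered pairs $(e,f)$ of coordinates.

A *solution* is a sequence $(x_n)_{n\in\mathbb Z}$ such that every $(x_n,x_{n+1})$ satisfies the inequalities and, for every listed pair, the sequence
$$\dots,\ x_n(e),\ x_n(f),\ x_{n+1}(e),\ x_{n+1}(f),\ \dots$$
has no two consecutive positive terms.

**Lemma 5.** *Solvability is $\Pi^0_1$-hard for exclusion systems in which the numbers of coordinates, inequalities and pairs are bounded by an absolute constant.*

*Proof.* Let $\mathcal R=\bigcup_i\mathcal R_i$ be as in Lemma 4. Keep its box constraints, and add coordinates forming a probability vector $\pi$ on $\{1,\dots,258\}\times\mathbb Z_3$. For each inequality $\varphi\ge0$ of $\mathcal R_i$, impose
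$$\varphi+M\Bigl(1-\sum_{l\in\mathbb Z_3}\pi(i,l)\Bigr)\ge0,$$
where $M$ bounds $|\varphi|$ when both arguments lie in the box.

List every unordered pair of distinct coordinates of $\pi$. Order it as $(e,f)$ so that the $\mathbb Z_3$-component of $e$ is not one more than that of $f$. At least one of the two orders has this property.

In a solution, no two coordinates of $\pi_n$ are positive. So $\pi_n$ is a unit vector, and the $n$-th move lies in some $\mathcal R_i$. Conversely, take a trajectory whose $n$-th move lies in $\mathcal R_{i_n}$, and let $\pi_n$ be the unit vector at $(i_n,n\bmod3)$. By our ordering, $\pi_n(f)$ and $\pi_{n+1}(e)$ are never both positive. So we have a solution. ∎

**The MDP.** Fix such an exclusion system. Each action of our one-state MDP has a *feature vector* $(c,X,Y,Z)$. Here $c=(c_0,c_1,c_2,c_3)$, the registers $X$ and $Y$ lie in $\mathbb R^d$, and the register $Z$ has a coordinate $Z_{ef}$ for each listed pair.

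There are four *colours* $0,1,2,3$. In colours 0 and 1 the register $X$ is *frozen*, and in colours 2 and 3 the register $Y$ is frozen. For each colour $i$ and each register coordinate not frozen in it, there are two actions. They have $c_i=1$, the value $+L$ or $-L$ in that coordinate, and zeros elsewhere. The number $L$ is chosen at the end.

Every reward function will be a rational linear function $h$ of the features, with target 0. From now on, a curve is a $P$-curve $(c(t),X(t),Y(t),Z(t))$, where $P$ is the convex hull of the feature vectors. Note that $t=\sum_ic_i(t)$ is itself a linear function of the features. A curve *respects* $h$ if $h$ is non-negative at some time in every window. Apply Lemma 1(1) and 1(2) with the features as rewards. This shows that the zero vector is $\lambda$-realizable iff some curve respects all reward functions.

**The clock.** Choose rationals $1=\tau_0<\tau_1<\tau_2<\tau_3<\tau_4=\lambda$, and extend them by $\tau_{i+4}=\lambda\tau_i$ for $i\in\mathbb Z$. A curve is *on schedule* if $c_{i\bmod4}$ has slope 1 on $[\tau_i,\tau_{i+1}]$ for every $i$. On such an interval the frozen register is constant. The other registers can move with any velocity of $\ell_1$-norm at most $L$.

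**Lemma 6.** *There are nine reward functions such that a curve respects all of them iff one of its rescalings is on schedule.*

*Proof.* For a non-empty proper subset $I$ of the colours, put
$$c_I=\sum_{i\in I}c_i,\qquad b_I=\prod_{i\in I}\frac{\tau_{i+1}}{\tau_i},\qquad \beta_I=\frac{1-1/b_I}{1-1/\lambda},\qquad h_I=c_I-\beta_It.$$
We take the eight functions $h_I$ with $|I|\in\{1,3\}$, and the function $h_{\{3\}}+h_{\{2,3\}}+h_{\{1,2,3\}}$.

On schedule, each of these sets $I$ is used in one block per period. The function $h_I$ vanishes at the end of that block, by the computation in Proposition 1. The ninth function vanishes at each $\tau_{4n}$. So all nine are respected.

Conversely, suppose they are respected. Fix a singleton $I$, and write $b=b_I$, $\beta=\beta_I$ and $\alpha=1-\beta_{I^c}$. Direct calculation gives
$$0<\alpha<\beta<1,\qquad\beta/\alpha=\lambda/b,\qquad(1-\alpha)/(1-\beta)=b.$$
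Call $t$ *high* if $c_I(t)\ge\beta t$, and *low* if $c_I(t)\le\alpha t$. Every window contains times of both kinds.

Let $t'$ be low, and let $t<t'<t''$ be the nearest high times. Both $c_I$ and $t-c_I$ are non-decreasing. Hence
$$\beta t\le c_I(t)\le c_I(t')\le\alpha t',$$
$$(1-\alpha)t'\le t'-c_I(t')\le t''-c_I(t'')\le(1-\beta)t''.$$
Thus $t'\ge(\lambda/b)t$ and $t''\ge bt'$. But $t''\le\lambda t$, so all these inequalities are equalities. In particular, $c_I$ has slope 0 on $[bt'/\lambda,t']$ and slope 1 on $[t',bt']$.

Symmetrically, if $t$ is high, then $t/b$ and $\lambda t/b$ are low. By induction every $\lambda^nt'$, for $n\in\mathbb Z$, is low. So the colour in $I$ is used exactly on the intervals $[\lambda^nt',b\lambda^nt']$. This holds for each colour, so the four colours are used in some cyclic order, with the prescribed ratios.

It remains to identify the order. For every $I$ we now have $(1-1/\lambda)c_I(t)=c_I(t)-c_I(t/\lambda)$. The right side is the length of a subset of $[t/\lambda,t]$ of logarithmic measure $\ln b_I$. This length is at most $t(1-1/b_I)$, with equality only if the subset is $[t/b_I,t]$, up to a null set. So $h_I\le0$ at all times.

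The ninth function is non-negative at some time $t$, and there its three terms all vanish. Hence the last three colours before $t$ are 1, 2, 3, in this order. The rescaling by $t$ is on schedule. ∎

**Tests.** Put $s_n=\tau_{4n}=\lambda^n$ and $t_n=\tau_{4n+2}=\tau_2\lambda^n$.

**Lemma 7.** *Let $\ell$ be a rational linear function of the features. For each condition below, one can compute a reward function that a curve on schedule respects iff the condition holds.*

- *(a) $\ell\ge0$ at every $s_n$.*
- *(b) $\ell\ge0$ at every $t_n$.*
- *(c) $\ell$ is never negative at two consecutive terms of $\dots,s_n,t_n,s_{n+1},t_{n+1},\dots$.*

*Proof.* Let $J$ be $4\mathbb Z$, $4\mathbb Z+2$ or $2\mathbb Z$, respectively. Define $g(\tau_i)=0$ for $i\in J$ and $g(\tau_i)=-\tau_i$ otherwise, and interpolate linearly. The slope of $g$ on $[\tau_i,\tau_{i+1}]$ depends only on $i\bmod4$, and $g(t)\to0$ as $t\to0$. So, on schedule, $g$ equals a fixed rational linear combination of $c_0,\dots,c_3$. All its slopes have absolute value at least $1/\lambda$.

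Let $K$ be the maximum of $|\ell|$ over the actions. Along any curve, $\ell$ is $K$-Lipschitz and $|\ell|\le Kt$. Put
$$h=\ell+\lambda(K+1)\,g.$$
Consider $[\tau_{i-1},\tau_{i+1}]$ for even $i$. If $i\notin J$, then $g(t)=-t$ on this interval, so $h<0$ there. If $i\in J$, then $h$ increases up to $\tau_i$ and decreases afterwards, and $h=\ell$ at $\tau_i$.

Call an even index $i$ *successful* if $i\in J$ and $\ell\ge0$ at $\tau_i$. If $i$ and $i+2$ are both unsuccessful, then $h<0$ throughout the window $[\tau_{i-1},\tau_{i+3}]$. On the other hand, every window contains $\tau_i$ and $\tau_{i+2}$ for some even $i$. So $h$ is respected iff, of any two consecutive even indices, at least one is successful. For the three choices of $J$, this is (a), (b) and (c). ∎

*Proof of Theorem 8.* Use the nine reward functions of Lemma 6. Add those of Lemma 7 for the following conditions, writing each equality as two inequalities.

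1. At every $s_n$: $X=Y$, and $Z_{ef}=X_e$ for each listed pair.
2. At every $t_n$: $Z_{ef}=X_f$ for each listed pair.
3. At every $t_n$: $a\cdot X+a'\cdot Y/\lambda+a_0t/\tau_2\ge0$, for each inequality $a\cdot x+a'\cdot x'+a_0\ge0$ of the system.
4. For each listed pair, $Z_{ef}$ is never positive at two consecutive terms of $\dots,s_n,t_n,s_{n+1},\dots$.

The numbers of actions and reward functions are bounded by an absolute constant.

Suppose a curve respects all reward functions. After rescaling it is on schedule, and it satisfies conditions 1–4. Put $x_n=X(s_n)/s_n$. The register $X$ is frozen on $[s_n,t_n]$, and $Y$ is frozen on $[t_n,s_{n+1}]$. With conditions 1 and 2 this gives
$$\begin{aligned}X(s_n)&=X(t_n)=s_nx_n,&\qquad Y(t_n)&=Y(s_{n+1})=s_{n+1}x_{n+1},\\ Z_{ef}(s_n)&=s_nx_n(e),& Z_{ef}(t_n)&=s_nx_n(f).\end{aligned}\tag{4}$$
Condition 3, divided by $s_n$, says that $(x_n,x_{n+1})$ satisfies the inequalities. Condition 4 is the exclusion requirement. So $(x_n)$ is a solution.

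Conversely, let $(x_n)$ be a solution. Let $c$ be on schedule, define the registers at the times $s_n$ and $t_n$ by (4), and interpolate linearly. The registers tend to 0 as $t\to0$, and they are constant where they must be frozen. If the box of the system lies in $[-D,D]^d$, then each register coordinate has slope at most
$$\frac{2\lambda D}{\min(\tau_2-1,\ \lambda-\tau_2)}$$
in absolute value. Let $L$ be this bound times the number of register coordinates. This number depends only on the system and the $\tau_i$. We obtain a $P$-curve that respects all reward functions.

Thus the zero vector is $\lambda$-realizable iff the system is solvable. Lemma 5 completes the proof. ∎

**Corollary 2.** *For every rational $\lambda>1$, there is a one-state MDP with a point on its Pareto curve for ratio $\lambda$ that no self-similar strategy realizes.*

*Proof.* By Corollary 1 and the boundedness of values, every realizable vector is dominated by a point of the Pareto curve. If self-similar strategies realized all such points, the search in the proof of Theorem 6 would make realizability recursively enumerable for one-state MDPs. This contradicts Theorem 8. ∎

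**Concluding remarks.** The waiting ratio measures what a lim sup guarantee costs in time. It obeys a sharp worst-case bound and can be approximated to any precision, but comparing it with any fixed rational above 1 is undecidable. Randomization plays no part in this last result. In a one-state MDP every curve is followed by a pure strategy, obtained by rounding the action counts in each block of Lemma 1. Three questions remain open: (a) what is the least number of objectives for which realizability is undecidable (it is at least three, and our constant is very large); (b) can the dependence on $1/\varepsilon$ in Theorem 5 be made polynomial; and (c) can the two-objective problem be solved in polynomial time?
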